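# Stake-Proof Information Propagation via Lotteries Is Bootstrap Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the free market with lotteries of Chen and Li, every player decides how much of a reward to keep before passing a piece of information to her friends. Their analysis assumes equal winning chances and a tree-like network. We ask what the market achieves on an arbitrary network when the chances are proportional to stakes that the players do not know. We assume that the sender has at least two friends and that each player picks her own order for breaking ties. We show that some strategy profile is an equilibrium for all stakes at once, and that all such *stake-proof* equilibria, even correlated ones, give the same rewards. These rewards are determined by two-neighbour bootstrap percolation. For any fixed stakes, equal ones included, the same outcome is the worst equilibrium in step strategies. If the minimum charge is small enough, it also has the smallest audience among equilibria in monotone strategies. It follows that five is the least maximum degree at which a stake-proof equilibrium can inform $n$ players with a reward of $O(\log n)$ minimum charges, and that stake-proof propagation on random networks has a sharp threshold at expected degree $(n/2)^{1/3}$.

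**Keywords:** Information propagation · Ex post equilibrium · Bootstrap percolation

## 1 Introduction

A sender who wants a message to spread through a network usually has to pay the people who relay it. Chen and Li [6] proposed to leave these payments to a free market. The sender attaches a reward to the message. Each player who hears it offers her friends a share of the reward, keeping at least a minimum charge for herself. One aware player is then drawn as the winner, and the reward is divided along her referral chain as agreed. On complete $d$-ary trees with $d\ge3$ and enough initial players, they show that it is an equilibrium for everyone to keep only the minimum charge. This behaviour is called *full propagation*.

Their argument counts descendants, and so it relies on all players having the same chance to win. In a blockchain, the motivating application, this chance is proportional to a player's computing power or deposit, which we call her *stake*. Stakes are unequal, they change, and a relay seldom knows the stake behind a given connection. This suggests a question.

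> *Does the free market have an equilibrium that does not depend on the stakes, and if so, whom does it inform?*

A small example shows what to expect. Let the minimum charge be 1, and let the sender promise a reward $H\ge3$ to two players $i$ and $j$. They have a common friend $w$, behind whom lies a path $w,y,z$. Suppose $i$ recruits $w$ for less than $H-1$. If $w$ holds most of the stake, then $j$ gains by bidding a little more. So an equilibrium that is valid for all stakes must leave $w$ exactly $H-1$. The position of $y$ is different, because only $w$ can bid for her. If $y$ holds most of the stake, then $w$ regrets any positive offer. So $y$ hears the message with reward 0, and $z$ never hears it, however large $H$ is.

Thus one friend with money is enough to make a player aware, but it takes two to give her money to pass on. The process in which a vertex becomes active once it has two active neighbours is called *bootstrap percolation* [5]. The message of this work is that the example is typical:

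> *in a stake-proof equilibrium, the reward spreads by bootstrap percolation, and the information travels one step further.*

### 1.1 Our Contribution

We consider any finite network in which the sender has at least two friends, called *seeds*. The minimum charge is 1 and the initial reward is an integer $H$. Ties between equal offers are broken arbitrarily but consistently in [6], and we let each player choose her own order for this. Our existence result uses a particular choice of orders, while our bounds on equilibria hold for every choice.

Run bootstrap percolation from the seeds. In the *bootstrap outcome*, a player activated in round $k\le H-1$ has reward $H-k$. The remaining friends of these players are aware with reward 0, and nobody else is aware. We call a profile *stake-proof* if it is an equilibrium for every vector of positive stakes. This is ex post equilibrium with respect to the stakes.

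**Main Result 1.** (Theorems 1 and 2) *On every network with at least two seeds, there is a pure stake-proof equilibrium. Every stake-proof equilibrium, whether pure, mixed or correlated, has the bootstrap outcome with probability one.*

The same outcome matters when the stakes are known. Chen and Li observe that trees have bad equilibria besides full propagation. We identify the worst equilibrium of every network within two classes of strategies, both of which contain full propagation. A *step* strategy is a right-continuous step function of the reward received. A *monotone* strategy never answers a higher reward with a lower offer. Deviations are unrestricted in both cases.

**Main Result 2.** (Theorems 3, 4 and 5) *On every network with at least two seeds, the following hold.*

1. *For any fixed stakes, every equilibrium in step strategies gives each player at least her bootstrap reward.*
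2. *For some fixed stakes, every pure equilibrium in monotone step strategies informs exactly the players of the bootstrap outcome.*
3. *For any fixed stakes and sufficiently large $H$, every equilibrium in monotone strategies informs all players of the bootstrap outcome.*

The equilibrium of Main Result 1 uses monotone step strategies, so the bounds in items 1 and 3 are attained. In item 3 the reward may have to be exponential in the number of players, and monotonicity cannot be dropped (Proposition 1).

In Section 4 we apply these results. Full propagation is the outcome of a stake-proof equilibrium exactly when no player at depths $1,\dots,H-1$ has a *best friend* in the sense of [6]. By contrast, the non-tree result of [6] asks every player to be the best friend of three others. We also show that maximum degree four limits the stake-proof audience to $6H+10$ players, while degree five allows exponentially many. Finally, we locate the sharp threshold for random networks.

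### 1.2 Related Works

Babaioff, Dobzinski, Oren and Zohar [2] designed a centralized scheme for propagating transactions on forests of complete trees with equal computing power. Both they and Chen and Li [6] list general networks and unequal winning chances as open directions. Ersoy et al. [7] treat 2-connected networks with unequal chances. Their shares are fixed centrally, and their propagation condition bounds a player's fraction of the aware stake. Abraham et al. [1] let relays choose their own fees and discuss competition for common neighbours.

Offers chosen by the players also appear in query incentive networks [11], which are trees. Khoury et al. [10] study a related game without a lottery on lines, trees and rings. They observe Bertrand competition on the smallest ring, and show that longer rings can lack a pure subgame-perfect equilibrium. Price competition on general graphs, without resale, is studied in [3].

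The closest idea that we know of is due to Manea [12]. He studies the resale of a single good by bargaining, and obtains resale values from layers that are built by repeatedly adding intermediaries with two links into the layer. We compare the two models at the end of Section 3. Contagion that needs two contacts is a standard behavioural assumption in sociology [4], whereas here it is derived from prices. Two of our tools are also familiar. Ties are settled as part of the equilibrium, as in [13], and correlated Bertrand equilibria are ruled out by looking at the least competitive price in the support, in the spirit of [8].

## 2 Game Theoretic Model and Preliminaries

The network is a finite undirected graph on a sender and a set $N$ of $n$ players. Let $NB_i$ be the set of players adjacent to $i$, called her *friends*. The set $S$ of seeds consists of the sender's neighbours. **Throughout, $|S|\ge2$.** We measure money in units of the minimum charge, so the initial reward is an integer $H\ge2$. In the notation of [6], $H=1/x_{\min}$.

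A strategy of player $i$ specifies, for each reward $x\in[0,H]$ and each friend $w$, an offer $s_i(x)_w\in[0,x-1]\cup\{\bot\}$. Here $\bot$ means no offer, and we set $\bot<0$. The strategy also specifies a ranking of her friends. Seeds have reward $H$, and the reward of any other player is

$$x_w=\max_{i\in NB_w}s_i(x_i)_w, \tag{1}$$

where a player with reward $\bot$ makes no offers. Every offer is at least 1 below the reward of its maker. So (1) has a unique solution, which is found by serving the players in decreasing order of reward.

The *audience* $A$ is the set of *aware* players, those with $x_w\ne\bot$. The *parent* of an aware non-seed $w$ is her highest-ranked friend among those who offer $x_w$. Following parents back to a seed gives her *chain*. Let $T_w$ consist of $w$ and her descendants.

If $y$ wins the lottery, the *take* of player $i$ is

$$g_i(y)=\begin{cases}x_i&\text{if }y=i,\\ x_i-x_c&\text{if }y\in T_c\text{ for a child }c\text{ of }i,\\ 0&\text{otherwise.}\end{cases}$$

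Each player $y$ has a stake $\sigma_y>0$, and $\sigma(X)$ denotes the total stake of a set $X$. The utility of $i$ is

$$u_i=\frac1{\sigma(A)}\sum_{y\in A}\sigma_y\,g_i(y).$$

Equal stakes give the utility of [6]. Note that a player's ranking does not affect her own utility.

We allow the profile to be drawn at random, with offers jointly measurable in the draw and the reward. It is an *equilibrium* if no player can increase her expected utility by applying a measurable transformation to the strategy drawn for her. This is correlated equilibrium, and it includes pure and mixed Nash equilibrium. The profile is *stake-proof* if it is an equilibrium for every $\sigma$.

A profile is in *monotone strategies* if every $s_i(x)_w$ is nondecreasing in $x$. It is in *step strategies* if there is a fixed finite set $D$ of breakpoints such that $s_i(x)=s_i(x')$ whenever $x<x'$ and $(x,x']\cap D=\emptyset$. Full propagation offers $\lfloor x\rfloor-1$ to all friends when $x\ge1$, and so has both properties.

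We next define the bootstrap outcome. Let

$$B_0=S,\qquad B_{k+1}=B_k\cup\{w\in N:|NB_w\cap B_k|\ge2\}.$$

Let $\tau(w)$ be the least $k$ with $w\in B_k$, or $\infty$ if there is none. Let $A^\circ$ consist of $B_{H-1}$ and all friends of its members. The *bootstrap reward* of $w$ is

$$b_w=\begin{cases}H-\tau(w)&\text{if }w\in B_{H-1},\\ 0&\text{if }w\in A^\circ\setminus B_{H-1},\\ \bot&\text{otherwise.}\end{cases}$$

For a non-seed $w$, the definition gives two properties.

- **(P1)** If $w$ has distinct friends $i,j$ with $b_j\ge b_i\ge1$, then $b_w\ge b_i-1$.
- **(P2)** If $b_w\ge1$, then $w$ has two friends whose bootstrap rewards are at least $b_w+1$.

## 3 Main Results

### 3.1 Technical Lemmas

We use two kinds of deviation. Player $i$ puts a *floor* $t$ on her offer to $w$ by replacing that offer $z$ with $\max\{z,t\}$ whenever her reward is at least $t+1$. She puts a *cap* $t$ on it by replacing $z$ with $\min\{z,t\}$. No deviation changes the deviator's own reward, since her offers play no role until she has been served.

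**Lemma 1.** *Fix a pure profile, a player $i$, a non-seed friend $w$ of $i$, and $0\le t\le x_i-1$.*

*(a) If $x_w>t$, a floor $t$ on $i$'s offer to $w$ changes nothing. If $x_w<t$, it makes $w$ a child of $i$ with reward $t$.*

*(b) Suppose $i$ is the parent of $w$, that $x_w-1<t<x_w$, and that all other offers to $w$ are below $t$. Then a cap $t$ leaves $w$ a child of $i$, with reward $t$.*

*(c) Suppose the strategies are monotone and $x_w<t$. After the floor in (a), no reward is lower than before, and every aware player outside the new subtree $T'_w$ has her old reward and parent.*

*Proof.* (a) The floor only alters an offer whose old and new values are at most $t$. So the players with rewards above $t$ are served exactly as before. If $w$ is among them, the altered offer is irrelevant. If $x_w<t$, note that any offer of at least $t$ comes from one of these players. Hence $i$'s new offer is the only such offer to $w$.

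(b) In the same way, the players with rewards above $x_w$ are served as before. Any offer of at least $t$ comes from one of them, because $t+1>x_w$. So $i$'s offer is again the only such offer to $w$.

(c) Rewards do not decrease, by induction along the old chains. For the second claim we use induction along the new chains. Let $y\notin T'_w$ have new parent $p$. Then $p\notin T'_w$, so $p$ has her old reward and makes her old offer to $y$. Hence the reward of $y$ has not increased, and so it is unchanged. By monotonicity, her old parent still offers this amount. Both players thus make a highest offer in both outcomes. Since $y$'s ranking is fixed, they are the same player. ∎

The next lemma adapts Lemma 1 of [6] to unequal stakes.

**Lemma 2.** *For any stakes and any equilibrium, almost surely every friend of a player with reward at least 1 is aware.*

*Proof.* Let $i$ put a floor 0 on her offer to a non-seed $w$. This matters only if $x_i\ge1$ and $x_w\le0$. A player with reward 0 makes no offers, so only $w$ is affected.

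If $x_w=0$, the only possible change is that $w$ becomes a child of $i$. Then $g_i(w)$ becomes $x_i$, the largest possible take. If $x_w=\bot$, then $w$ joins the audience with $g_i(w)=x_i$. Before the change we had $u_i<x_i$, because $i$ takes nothing when a seed other than herself wins. So her utility strictly increases. The floor therefore never hurts, and the last case must have probability zero. ∎

Two friends of $w$ cannot both be taking most of what is available from her.

**Lemma 3.** *Let $w$ be aware, and let $i\ne j$ have rewards at least $a>x_w$. Then*

$$\big(x_i-g_i(w)\big)+\big(x_j-g_j(w)\big)\ge a+x_w.$$

*Proof.* If $i$ is not on the chain of $w$, then $x_i-g_i(w)=x_i\ge a$. If she is, then $x_i-g_i(w)$ is the reward of her child on that chain, which is at least $x_w$. This proves the claim unless both players are on the chain. In that case, say $j$ is an ancestor of $i$. Then $x_j-g_j(w)\ge x_i\ge a$. ∎

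### 3.2 Stake-Proof Equilibria

Define a pure profile $\mathbf s^\circ$ as follows. Each player offers $b_w$ to each friend $w\in A^\circ$ whenever her own reward is at least $b_w+1$, and makes no other offers. She ranks her friends in increasing order of $\tau$, with ties in any fixed order. These are monotone step strategies.

**Theorem 1.** *On every network with at least two seeds, $\mathbf s^\circ$ is stake-proof and its rewards are the bootstrap rewards.*

*Proof.* For $w\in A^\circ\setminus S$, let $p(w)$ be her top-ranked friend. This friend lies in $B_{H-1}$, has the largest bootstrap reward in $NB_w$, and satisfies $b_{p(w)}\ge b_w+1$. So $b$ solves (1), and $p(w)$ is the parent of $w$.

Let a player $i$ deviate arbitrarily. We may assume $b_i\ge1$, since otherwise she can make no offer.

First, every $w\in B_{H-1}$ still has reward at least $b_w$. This follows by induction on $\tau(w)$. By (P2), two friends of a non-seed $w$ can still afford to offer $b_w$, and one of them is not $i$.

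Second, every $w\in A^\circ\setminus S$ with $p(w)\ne i$ keeps her reward and her parent. Indeed, $p(w)$ still offers $b_w$, and no player other than $i$ offers more. If $i$ is a friend of $w$, then (P1) applied to $i$ and $p(w)$ gives $b_i-1\le b_w$. So $i$ cannot offer more either.

Third, nobody outside $A^\circ$ becomes aware. Player $i$ has no friend there, and the others never make offers there.

Now compare $i$'s takes. A player who was not a proper descendant of $i$ keeps her chain, so the take from her is unchanged. Consider a former child $c$ of $i$. If $b_c\ge1$, then $c$ keeps her descendants and has reward at least $b_c$. Rewards decrease along chains, so $i$ takes at most $b_i-b_c$ from each member of the old $T_c$, which is what she took before. If $b_c=0$, then $c$ had no descendants and gave $i$ the largest possible take $b_i$.

Thus no take increases, and the only players who can leave the audience are those who gave the largest possible take. A weighted average cannot increase under such changes, whatever the weights are. ∎

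**Theorem 2.** *On every network with at least two seeds, every stake-proof equilibrium satisfies $x_w=b_w$ for all $w$, almost surely.*

*Proof.* Give one player $w$ stake $K$ and all others stake 1. Whenever $w$ is aware, $|u_i-g_i(w)|\le nH/K$. Letting $K\to\infty$ gives the following.

**Claim 1.** *If $w$ is almost surely aware both before and after a deviation of $i$, then the deviation does not increase $\mathbb E[g_i(w)]$.*

*Lower bound.* We show by induction on $k\le H-1$ that almost surely all players in $B_k$ have reward at least $H-k$. Together with Lemma 2, this gives $x\ge b$.

The case $k=0$ is clear. Assume the statement for some $k\le H-2$, and put $a=H-k$. Let $w\in B_{k+1}\setminus B_k$ have distinct friends $i,j\in B_k$. By Lemma 2, $w$ is almost surely aware. Let $m$ be the essential infimum of $x_w$, and suppose that $m<a-1$. Choose $t$ with

$$m<t<\min\{m+\tfrac12,\ a-1\}\qquad\text{and}\qquad\Pr[x_w=t]=0. \tag{2}$$

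Consider separately the deviations in which $i$ or $j$ puts a floor $t$ on her offer to $w$. By Lemma 1(a), they matter only on the event $x_w<t$, which has positive probability. On this event the two takes from $w$ change by

$$\Delta_i=x_i-t-g_i(w)\qquad\text{and}\qquad\Delta_j=x_j-t-g_j(w).$$

By Lemma 3 and (2), almost surely on this event,

$$\Delta_i+\Delta_j\ge a+m-2t>0. \tag{3}$$

So one of the two deviations increases the deviator's expected take from $w$, contradicting Claim 1.

*Upper bound.* Suppose that with positive probability some player has $x_w>b_w$. Among the players for whom this happens, choose $w$ to maximize the essential supremum of $x_w$ on that event, and call the maximum $M$. Then $w$ is not a seed. Almost surely $x_w\le M$, and every player with reward above $M$ has exactly her bootstrap reward.

With positive probability, $w$ is aware and $x_w>M-1$. Her parent then has reward above $M$ and at least 1, and so lies in $B_{H-1}$. Hence $w\in A^\circ$, and by the lower bound she is almost surely aware.

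Choose $t$ with $\max\{b_w,M-1\}<t<M$. A friend who can offer $w$ at least $t$ has reward above $M$, so that friend's bootstrap reward exceeds $b_w+1$. By (P1), at most one friend has such a bootstrap reward. There is one, because $\Pr[x_w>t]>0$. Call her $p$, and let her put a cap $t$ on her offer to $w$.

If $x_w\le t$, nothing changes. If $x_w>t$, then $p$ is the parent of $w$, and by Lemma 1(b) her take from $w$ increases by $x_w-t$. This contradicts Claim 1. ∎

### 3.3 The Worst Equilibrium for Fixed Stakes

The proof of Theorem 2 uses stakes concentrated on one player, in order to make the reactions of the others irrelevant. With step strategies, a small enough overbid causes no reaction at all.

**Theorem 3.** *Fix a network with at least two seeds and any stakes. Every equilibrium in step strategies satisfies $x_w\ge b_w$ for all $w$, almost surely. In particular, $A^\circ$ is the smallest audience of such an equilibrium.*

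*Proof.* Follow the induction for the lower bound in Theorem 2, choosing $t$ in (2) so that $(m,t]$ contains no breakpoint. On the event $m\le x_w<t$, player $w$ makes the same offers with reward $t$ as with reward $x_w$. So by (1), the floor changes only the reward and the parent of $w$.

The deviator $i$ is not in $T_w$, and her take from each member of $T_w$ equals her take from $w$. Hence her utility changes by

$$\frac{\sigma(T_w)}{\sigma(A)}\,\Delta_i. \tag{4}$$

The same positive factor appears for $j$. By (3), the two changes have a positive sum, so one of the deviations is profitable. Finally, $\mathbf s^\circ$ attains the bound. ∎

For particular stakes there can be much better equilibria, such as full propagation on the trees of [6]. The next theorem shows that on every network, some commonly known stakes leave no better one among the pure profiles in monotone step strategies.

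**Theorem 4.** *For every network with at least two seeds and every $H$, there are stakes under which every pure equilibrium in monotone step strategies has audience exactly $A^\circ$.*

Theorem 4 is proved in the appendix. We now turn to monotone strategies, where an overbid may cause a large reaction. The recruited player can then attract people from the deviator's more profitable branches. This harm is limited by the size of the bid.

**Theorem 5.** *Fix a network with at least two seeds and any stakes, and let $\theta=\min_y\sigma_y/\sigma(N)$. In every equilibrium in monotone strategies, almost surely*

$$x_w\ge(\theta/2)^{\tau(w)}H$$

*for every $w$ for which the right-hand side is at least 1. In particular, let $r$ be the largest finite value of $\tau$. If $H\ge(2/\theta)^r$, then $A^\circ$ is the smallest audience of such an equilibrium.*

*Proof.* We use induction on $\tau(w)$. Let $\tau(w)=k+1$ and $a=(\theta/2)^kH$, and assume $\theta a/2\ge1$. Since $\theta\le1/2$, we have $\theta a/2\le a-1$. By induction, $w$ has two friends $i,j$ whose rewards are almost surely at least $a$. By Lemma 2, she is almost surely aware.

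If the bound fails, choose $t<\theta a/2$ with $\Pr[x_w<t]>0$ and $\Pr[x_w=t]=0$. Let $i$ put a floor $t$ on her offer to $w$. This matters only when $x_w<t$. In that case, mark the new outcome by primes. Lemma 1(c) gives $A\subseteq A'$ and $A'\setminus T'_w\subseteq A\setminus\{w\}$, and the takes from $A'\setminus T'_w$ are unchanged. All terms $x_i-g_i(y)$ are nonnegative, so

$$
\begin{aligned}
x_i-u_i'&=\frac{t\,\sigma(T'_w)+\sum_{y\in A'\setminus T'_w}\sigma_y\big(x_i-g_i(y)\big)}{\sigma(A')}\\
&\le t+\frac{\sum_{y\in A\setminus\{w\}}\sigma_y\big(x_i-g_i(y)\big)}{\sigma(A)}\\
&\le t+(x_i-u_i)-\theta\big(x_i-g_i(w)\big).
\end{aligned}
$$

Thus $i$ gains at least $\theta(x_i-g_i(w))-t$, and likewise for $j$. By Lemma 3, the two gains sum to at least $\theta a-2t>0$, a contradiction.

If $H\ge(2/\theta)^r$, every player with finite $\tau$ has reward at least 1. Lemma 2 then gives $A\supseteq A^\circ$, and $\mathbf s^\circ$ attains equality. ∎

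The restrictions in Theorems 3 and 5 are needed, as we show in the appendix.

**Proposition 1.** *Let all stakes be equal.*

*(a) For every sufficiently large $H$, some network with $O(\log H)$ players has a pure equilibrium in monotone strategies that leaves a member of $A^\circ$ unaware.*

*(b) Some fixed network has, for every $H\ge7$, a pure equilibrium that leaves a member of $A^\circ$ unaware.*

*Remark.* The reason why two links matter is the same as in Manea's model [12]: two bidders compete away their margin. There, one good moves along one path of a directed acyclic network, and the layers are built backwards from the buyers. Trade continues across layers at a lower price. Here the information is copied, the direction of every edge is determined by the offers, and each new player dilutes all the others. The process runs forwards from the sender, and where it stops, propagation stops one step later.

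We do not claim that $\mathbf s^\circ$ is sequentially rational. As in the bad tree equilibrium of [6], its players do not re-optimize after an unexpectedly high offer. Our bounds on equilibria hold for any refinement, within the stated classes of strategies.

## 4 Three Classes of Networks

By Theorems 1 and 2, the stake-proof audience is $A^\circ$. By Theorem 3, if $A^\circ=N$, then every equilibrium in step strategies informs everybody, for any stakes. It remains to study $A^\circ$.

**Networks without best friends.** The *depth* $d(w)$ of a player is her distance from the seeds. Full propagation gives reward $H-d(w)$ to each player of depth at most $H$, and no profile gives more. Following [6], a friend of $w$ is her *best friend* if that friend lies on all shortest paths from the sender to $w$.

**Corollary 1.** *A stake-proof equilibrium has the rewards of full propagation if and only if no player of depth $1,\dots,H-1$ has a best friend. In that case, every equilibrium in step strategies has these rewards, for any stakes.*

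*Proof.* A player of depth $k\ge1$ has no best friend exactly when she has two friends of depth $k-1$. We always have $\tau\ge d$. So by induction on depth, the condition holds if and only if $\tau=d$ up to depth $H-1$. This is the case exactly when $b$ equals the rewards of full propagation. Now apply Theorems 2 and 3. ∎

At the other extreme, on a tree the stake-proof audience consists only of the seeds and their children.

**Networks of bounded degree.** A protocol designer can often choose the network. How many connections per player does she need?

**Corollary 2.** *If all vertices, including the sender, have degree at most four, then $|A^\circ|\le6H+10$. On the other hand, whenever $3$ divides $n+1$, there is a graph on $n+1$ vertices with degrees at most five in which $A^\circ=N$ for every choice of sender and every $H\ge6\log_2n$.*

*Proof.* With degrees at most four, there are at most 4 seeds and at most 12 edges from them to other players. Adding a player who has two friends in the current set removes at least two outgoing edges and creates at most two. So at most 12 edges lead from any $B_k$ to other players, and each round adds at most 6 players. Hence $|A^\circ|\le4+6(H-1)+12$.

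For the construction, take a balanced binary tree with $(n+1)/3$ nodes. Its diameter is at most $2\log_2n$. Replace each node $v$ by a triangle $v_0v_1v_2$, with indices modulo 3, and assign distinct sides of the triangle to the tree edges at $v$. If the tree edge $vw$ is assigned the sides $v_iv_{i+1}$ and $w_jw_{j+1}$, add the three edges

$$v_iw_{j+1},\qquad v_{i+1}w_{j+1},\qquad v_{i+1}w_j.$$

This rule is symmetric in $v$ and $w$. Each vertex has two neighbours in its triangle, gains at most one from one of its sides, and gains at most two from the other. So its degree is at most five.

If the triangle of $v$ is active, then $w_{j+1}$, $w_j$ and $w_{j+2}$ are active within three more rounds. We may regard the sender as active, since all her neighbours are seeds. Her triangle is then active from the start. Thus $\tau\le6\log_2n\le H$ everywhere, and $B_H\subseteq A^\circ$ gives the claim. ∎

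**Random networks.** We use the following special case of Theorems 3.1 and 3.10 of Janson, Łuczak, Turova and Vallier [9]. Let $p=\Theta(n^{-2/3})$. Start two-neighbour bootstrap percolation on $G(n,p)$ from a given set of $a$ vertices, where $2np^2a\to\alpha\in(0,\infty)$.

- If $\alpha<1$, then with high probability at most $2a$ vertices become active.
- If $\alpha>1$, then with high probability all vertices become active within $(1+o(1))\log_2\ln n$ rounds.

**Corollary 3.** *Let the network be $G(n+1,p)$ with a fixed vertex as sender, where $p=cn^{-2/3}$ for a constant $c>0$. With high probability, the following hold.*

1. *If $c<2^{-1/3}$, then $|A^\circ|=O(n^{2/3})$ for every $H$.*
2. *If $c>2^{-1/3}$, then $A^\circ=N$ for every $H\ge2\log_2\ln n$.*

*Proof.* The seeds are independent of the graph on the players. By the Chernoff bound, with high probability $|S|=(c+o(1))n^{1/3}$ and all degrees are at most $2cn^{1/3}$. So the cited result applies with $\alpha=2c^3$. If $\alpha<1$, the $O(n^{1/3})$ active players have $O(n^{2/3})$ friends. If $\alpha>1$, then $B_{H-1}=N$. ∎

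Adding edges can only enlarge $A^\circ$. So the first bound also holds for all sparser $G(n+1,p)$, and the second for all denser ones.

## 5 Conclusion and Future Directions

We have shown that, with at least two seeds and tie-breaking left to the players, the free market with lotteries has exactly one stake-proof vector of rewards on every network. It is also the worst equilibrium in step strategies for any fixed stakes. A designer who does not know the stakes, or cannot select the equilibrium, therefore has reason to give players common friends. Degree five is enough when the network is built for this purpose, while stake-proof propagation in $G(n,p)$ needs degree of order $n^{1/3}$.

Several questions remain. Our uniqueness proof uses very unequal stakes, and it would be interesting to know which further outcomes appear when the ratio of any two stakes is bounded. We have not determined the worst equilibrium for fixed stakes and unrestricted strategies, which by Proposition 1 can miss players of $A^\circ$. Finally, our players make a separate offer to each friend. If a player had to broadcast a single offer, competing for one friend would raise the price of all the others, and a different analysis would be needed.

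## Appendix

## A Missing Proofs

### A.1 Proof of Theorem 4

Let $\rho(w)=\max\{0,\max_{i\in NB_w}b_i\}$. Put $\delta=1/(2H)$, $K=5nH^2$ and $\sigma_w=K^{\rho(w)}$. Consider a pure equilibrium in monotone step strategies. By Theorem 3, $x\ge b$.

We first show that the parent of any aware non-seed $w$ has the highest reward among her friends. Suppose a friend $i$ other than the parent has $x_i>x_w+1$. Then $g_i(w)\le x_i-x_w-1$, so by (4) she gains from a floor slightly above $x_w$. Hence no such friend exists. Since $x\ge b$, it follows that

$$\text{the parent of }w\text{ has reward at least }\rho(w). \tag{5}$$

Call an aware player $v$ *overpaid* if $v\notin A^\circ$ or $x_v>b_v+(H-x_v)\delta$. It suffices to show that nobody is overpaid. Otherwise, let $w$ be an overpaid player with the highest reward. She is not a seed, so she has a parent $p$. This parent is not overpaid, so $b_p\ge x_p-\frac12>x_w$. Hence $b_p\ge1$, $w\in A^\circ$ and $\rho(w)>x_w$.

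Put $t=x_w-\delta/2$, which is positive because $x_w>(H-x_w)\delta\ge\delta$. Suppose another friend $i$ of $w$ has $x_i\ge t+1$. Then $x_i>x_w+\frac12$, so $i$ is not overpaid and $b_i\ge1$. Also $b_i\le x_i\le x_p\le b_p+\frac12$, and so $b_i\le b_p$. By (P1), $b_i\le b_w+1$. Therefore

$$x_i-1\le b_w+(H-x_i)\delta<b_w+(H-x_w)\delta-\delta/2<t,$$

a contradiction.

By Lemma 1(b), $p$ can thus cap her offer at $t$ and keep $w$ as a child. Apply Lemma 1(c) to the reverse change. It shows that the cap does not enlarge the audience, and that aware players outside the original $T_w$ keep their chains and rewards.

By (5), every proper descendant $y$ of $w$ has $\rho(y)\le x_w<\rho(w)$, so $\sigma_y\le\sigma_w/K$. The numerator of $u_p$ therefore increases by at least

$$\sigma_w\Big(\frac\delta2-\frac{nH}K\Big)=\sigma_w\Big(\frac1{4H}-\frac1{5H}\Big)>0,$$

and its denominator does not increase. This contradicts equilibrium. ∎

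### A.2 Proof of Proposition 1

Both examples contain a *fan*. It has seeds $h$ and $w_0$ and a path $w_0,w_1,\dots,w_k$. Each $w_i$ with $i\ge1$ is also a friend of $h$ and ranks $h$ first. A further player $z$ has $w_k$ as her only friend. Since $\tau(w_i)\le i$, we have $z\in A^\circ$ whenever $k\le H-1$.

We will choose integers $H=r_0>r_1>\dots>r_k=0$. Both $h$ and $w_{i-1}$ offer $r_i$ to $w_i$, and nobody ever makes an offer to $z$. Unless stated otherwise, a player makes her listed offers whenever her reward is at least its intended value, and makes none below it. By the proof of Lemma 2, we may assume that a deviator offers at least 0 to every friend. Her *revenue* is the sum of her takes, so her utility is revenue divided by $|A|$.

**(a)** Let $r_i=r_{i-1}-\max\{1,\lfloor r_{i-1}/7\rfloor\}$, so that $k=O(\log H)$. For each $i$ with $r_{i-1}\ge14$, add five players $c_i,\ell_i,c'_i,\ell'_i,y_i$. Add the edge $w_iy_i$ and the two paths

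$$w_{i-1},\,c_i,\,\ell_i,\,y_i\qquad\text{and}\qquad h,\,c'_i,\,\ell'_i,\,y_i.$$

Players $w_{i-1}$ and $h$ offer 1 to $c_i$ and $c'_i$ respectively, who offer 0 to $\ell_i$ and $\ell'_i$. Player $w_i$ offers 0 to $y_i$.

There is also an *alarm*. If $w_i$ has reward $x>r_i$, she offers $x-1$ to $y_i$. If $y_i$ has reward above $r_i-1$, she offers 0 to $\ell_i$ and $\ell'_i$, who rank her first. All strategies are monotone, and $w_i$ cannot afford to set off her own alarm. Players with reward 0 or 1 have no useful deviation, so it remains to check the path and $h$.

Consider $w_{i-1}$, and write $r=r_{i-1}$. If $r<14$, she cannot outbid $h$ for $w_i$ and has nothing to gain. If $r\ge14$, she takes $2r-2$ in total from $c_i$ and $\ell_i$, and there are two cases.

- She outbids $h$ for $w_i$. The alarm goes off and the audience stays the same. The subtree of $w_i$ now contains $\ell_i$ and has at most six members, each giving her less than $r/7$. From these players and $c_i$ she takes at most $13r/7\le2r-2$.
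- She does not outbid $h$. Her only possible saving is to offer $c_i$ less than 1. This removes one player and at least $r-2$ of revenue. It is unprofitable, since her utility is at most $4r/|A|\le r-2$.

Now let $h$ deviate. Each $w_i$ keeps reward at least $r_i$ through the path from $w_0$. So the takes of $h$ from the players $w_i$, $y_i$ and $c_i$ do not increase. From $\ell_i$, $c'_i$ and $\ell'_i$ together she originally takes $3H-2-r_{i-1}$.

- If alarm $i$ goes off, all three stay aware and she takes at most $3H-2r_i$ from them, which is smaller.
- If it does not, and $c'_i$ gets at least 1, all three stay aware and her takes do not increase.
- Otherwise $\ell'_i$ leaves the audience, and her revenue from the three falls by at least $H-2$.

So her revenue does not increase, and it falls by at least $H-2$ for each player removed. For large $H$ we have $u_h\le H-H/|A|\le H-2$, because $|A|=O(\log H)$. Hence she does not gain.

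**(b)** Take $k=5$ and $(r_1,\dots,r_5)=(4,3,2,1,0)$. Add a third seed $h'$, a path $h',c,v,w_1$, and a friend $y$ of $v$. Attach one leaf to $c$, 20 leaves to $v$, and 64 leaves to $y$. The strategies are as follows.

- Player $h'$ offers 3 to $c$, who offers 0 to her leaf and 2 to $v$.
- With reward exactly 4, player $w_1$ offers 3 to $v$ and to $w_2$. With any other reward she makes no offers.
- Player $v$ ranks $c$ first. With reward exactly 3, she offers 0 to $y$ and to her leaves. With reward exactly 2, she offers 1 to $y$. Otherwise she makes no offers.
- With reward at least 1, player $y$ offers 0 to her leaves.

The audience has 32 players. None of $c,w_2,w_3,w_4$ can win a further child or lower a winning offer. We check the remaining players who can act.

Player $v$ has utility $66/32>2$. Activating $y$ would only add players from whom she takes at most 2.

Player $w_1$ has utility $26/32$. If she offers $v$ less than 3, her revenue is at most 6 and the audience has at least 11 players.

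Player $h'$ has utility $(3H-6)/32$. Offering $c$ more only costs her. Offering less gives at most $2H/31$, which is no better for $H\ge7$.

Finally, if $w_0$ or $h$ offers $w_1$ more than 4, then $v$ takes the offer of $c$, and the 64 leaves of $y$ join the subtree of $h'$. A deviating $w_0$ then has utility below $2H/64=H/32$, her original utility. A deviating $h$ has utility below $6H/64$, whereas originally she had at least $28(H-4)/32$. Any other deviation of these two leaves $w_1$ with reward 4, keeps the audience, and increases none of the deviator's takes. ∎
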